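# How long must an orthogonalizing experiment be? An all-or-nothing law for augmented input-output models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal-by-construction model augmentation recovers the physical parameters when the unmodeled terms are orthogonal to the baseline regressors on the data. We ask how long an experiment must be to enforce this without knowing those terms. For a system of degree $d$ in $n$ input lags and a baseline of degree $r$, the answer has order $n^s$, where $s=\lfloor(d+r)/2\rfloor$. The transition is all-or-nothing. Below a constant multiple of $n^s$ samples, no adaptive experiment and no estimator improves on white-noise excitation by more than a constant factor in minimax risk. Above another constant multiple, a fixed input removes the effect of the unmodeled terms exactly. We also construct perfect periodic sequences of polynomial period. Output feedback removes the saving: on a single generic trajectory, exact recovery takes at least as many samples as there are monomials in the output lags.

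## 1. Introduction

Adding a learning component to a physics-based model improves its accuracy, but the physical parameters lose their meaning when both parts can represent the same behavior. A common remedy is to require the discrepancy to be orthogonal to the physical model. This idea appears in computer model calibration (Tuo and Wu, 2015) and, as a penalty, in feedforward control (Kon et al., 2022).

Györök et al. (2025) build the orthogonality into the parametrization of input-output models. Their recovery theorem needs the true unmodeled term to be orthogonal to the baseline regressors *on the recorded data*. In a static example they achieve this by applying an input and then its negative, which separates an odd baseline from an even discrepancy. Other cases are left to dedicated experiment design. Mirroring cannot, for instance, separate a linear baseline from cubic distortion. This raises two questions. How long is the shortest experiment that works for every discrepancy of a given degree? How much can a shorter one achieve?

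Several lines of work are close. White-noise cross-correlation (Lee and Schetzen, 1965) estimates the relevant projection, with the nonlinear terms acting as extra noise (Schoukens et al., 2016). Multilevel pseudorandom inputs identify a whole Volterra system, with a period exponential in the memory (Nowak and Van Veen, 1994). Perfect periodic sequences make all basis functions exactly orthogonal, and Carini et al. (2015) compute them by solving the moment equations numerically.

In numerical integration, where points can be placed freely, exactness in degree $t$ requires order $n^{\lfloor t/2\rfloor}$ points (Stroud, 1971). Kuperberg (2005, 2006) attains this order on the cube with equal weights, using error-correcting codes; see also Victoir (2004). Signed formulas of this size are known for other measures (Novak and Ritter, 1999; Dillon, 2025). Lower bounds with nonzero error are known for approximate spherical designs (Dillon, 2025) and for the trace of a quadratic form (Wimmer et al., 2014). None of these results gives the best accuracy attainable for the baseline parameters from one input trajectory.

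The contributions are the following.

- We determine the minimax risk up to constants on both sides of the threshold $n^s$, over all adaptive randomized experiments and all estimators (Theorem 7).
- We give an input of optimal length order that satisfies the data condition for every admissible discrepancy, once settling samples are dropped (Theorem 4).
- We construct periodic inputs for which a full period can be used. The period is $O(n^{s+1})$ in general and has the optimal order $n^2$ for $s=2$ (Theorem 6).
- We show that output feedback can raise the required length to order $n^d$ (Theorem 13).

Sect. 2 states the problem and Sect. 3 constructs the experiments. Sect. 4 proves the minimax law and treats feedback. Sect. 5 gives examples, and Sect. 6 concludes.

## 2. Problem statement

Consider the scalar system

$$
y_k=f(x_k)+e_k,\qquad x_k=(y_{k-1},\dots,y_{k-n_{\rm a}},u_k,\dots,u_{k-n_{\rm b}})\in\mathbb R^n, \tag{1}
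$$

for $k=0,\dots,N-1$. The $e_k$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma\ge0$. The function $f$ belongs to the space $\mathcal P_d$ of polynomials of total degree at most $d$. **Except in Sect. 4.4 we take $n_{\rm a}=0$**, so that $x_k=(u_k,\dots,u_{k-n+1})$.

Let $\mu$ be a symmetric probability law on $[-1,1]$ with at least $2d+1$ support points. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu^{\otimes n})$. The uniform law gives the integral orthogonality of Györök et al. (2025). A suitably scaled Gaussian law is also covered, because its Gauss quadrature with $2d+1$ nodes gives the same inner product on $\mathcal P_d$.

The baseline model is $\phi(x)\theta$ with $\theta\in\mathbb R^p$. After a linear change of parameters, the entries of the row vector $\phi$ are orthonormal. Denote their span by $\mathcal B$.

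**Assumption 1.** For some $1\le r\le d$, the space $\mathcal B$ lies in $\mathcal P_r$ and contains every product of $r$ distinct coordinates.

Linear impulse-response models and Volterra models of degree $r$ are examples. Put

$$
s=\lfloor(d+r)/2\rfloor,
$$

and assume $n\ge2s$. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d,r,\mu$. In particular, $p\asymp n^r$.

Every $f$ has a unique decomposition

$$
f=\phi\,\theta(f)+\delta,\qquad \theta(f)=\int\phi^\top f\,d\mu^{\otimes n},\qquad \delta\perp\mathcal B.
$$

The physical parameter is $\theta(f)$. For a set $K$ of retained samples, let $\Phi$ have rows $\phi(x_k)$, $k\in K$. The data conditions of Györök et al. (2025) are

$$
\operatorname{rank}\Phi=p,\qquad \sum_{k\in K}\phi^\top(x_k)\delta(x_k)=0. \tag{2}
$$

An input together with a set $K$ is **orthogonalizing** if (2) holds for all $\delta\in\mathcal P_d$ with $\delta\perp\mathcal B$. Its length counts all samples, including those not retained.

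For lower bounds we allow more freedom. A **procedure** chooses each $u_k\in[-1,1]$ as a measurable function of an independent random seed and the outputs observed so far. It then returns a measurable estimate $\hat\theta$. Given a nominal parameter $\theta^0$ and $\rho>0$, the minimax risk is

$$
R_N=\inf_{\text{procedures}}\ \sup_{f\in\mathcal P_d,\ \|f-\phi\theta^0\|\le\rho}\mathbb E\|\hat\theta-\theta(f)\|_2^2 .
$$

Subtracting the known nominal response reduces the problem to $\theta^0=0$, which we assume from now on.

## 3. Orthogonalizing experiments

### 3.1 Reduction to moment matching

Let $Y$ and $F_{\rm a}$ stack the retained outputs and the values of the learning component. Let $\Pi$ be the orthogonal projection onto the columns of $\Phi$. The orthogonal-by-construction loss splits as

$$
\|Y-\Phi\theta-(I-\Pi)F_{\rm a}\|_2^2=\|\Pi Y-\Phi\theta\|_2^2+\|(I-\Pi)(Y-F_{\rm a})\|_2^2 .
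$$

Hence, whatever the learning component, the baseline estimate is

$$
\hat\theta=(\Phi^\top\Phi)^{-1}\Phi^\top Y. \tag{3}
$$

The same reduction is familiar in spatial regression (Reich et al., 2006).

The entries of $\phi^\top\phi$ and $\phi^\top\delta$ have degree at most $d+r\le2s+1$. It therefore suffices that the retained regressors reproduce the moments of $\mu^{\otimes n}$ up to that degree. These regressors must be overlapping windows of one signal.

### 3.2 A construction of optimal order

We use the cubature of Kuperberg (2006), arranged so that the cyclic symmetry of its code becomes the time shift.

Let $q$ be the least power of two with $q\ge sn+2$, so that $q\le3sn$. Put $L=q-1$. Let $\omega$ generate $\mathbb F_q^\times$, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. For $v\in V=\mathbb F_2\times\mathbb F_q^s$, define the $L$-periodic signs

$$
b_k^v=(-1)^{v_0+\operatorname{Tr}\sum_{j=1}^s v_j\omega^{(2j-1)k}} .
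$$

The following property of dual BCH codes is classical (Alon et al., 1986).

**Lemma 2.** For uniform $v\in V$, any collection of at most $2s+1$ signs with indices distinct modulo $L$ is independent and unbiased.

*Proof.* It suffices to show that the product over any nonempty such index set $S$ has mean zero. If $|S|$ is odd, average over $v_0$.

Otherwise $|S|\le2s$, and the mean vanishes unless $\sum_{k\in S}\omega^{jk}=0$ for all odd $j<2s$. Squaring would extend these identities to all $1\le j\le2s$. This contradicts the invertibility of the Vandermonde matrix of the distinct nonzero elements $\omega^k$. ∎

For $c\in\mathbb R^s$ with $\|c\|_1\le1$, let $\mu_c$ be the law of $\sum_jc_j\varepsilon_j$, where the $\varepsilon_j$ are independent unbiased signs.

**Lemma 3.** There is an input in $[-1,1]$ of length at most $6q^s$, with $|K|=2q^s$ retained samples, such that

$$
\frac1{|K|}\sum_{k\in K}g(x_k)=\int g\,d\mu_c^{\otimes n}\qquad\text{for all }g\in\mathcal P_{2s+1}. \tag{4}
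$$

*Proof.* Filter the signs by

$$
u_k^v=\sum_{j=1}^sc_j\,b^v_{k-(j-1)n}, \tag{5}
$$

and let $x_k^v$ be the resulting regressors. The vector $x_0^v$ uses $sn$ consecutive signs, each exactly once. Thus $g(x_0^v)$ is a polynomial of degree at most $2s+1$ in these signs. By Lemma 2, its average over $V$ is the right side of (4).

The permutation $Tv=(v_0,\omega v_1,\omega^3v_2,\dots,\omega^{2s-1}v_s)$ satisfies $x_k^v=x_0^{T^kv}$. For each orbit of $T$, with representative $v$ and size $\ell$, apply $u^v_{-n+1},\dots,u^v_{\ell-1}$ and retain the last $\ell$ samples. Concatenating these segments retains exactly the family $(x_0^v)_{v\in V}$.

Orbits with $v_1\ne0$ have size $L$, so there are $2q^{s-1}$ of them. Only $2q^{s-1}$ elements have $v_1=0$. The total length is therefore at most $2q^s+4nq^{s-1}\le6q^s$. ∎

**Theorem 4.** Let $\mu$ be uniform. There is an orthogonalizing input in $[-1,1]$ of length at most $6(3sn)^s$, with at least one third of its samples retained. For every $f\in\mathcal P_d$, estimate (3) satisfies

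$$
\hat\theta-\theta(f)\sim\mathcal N\!\left(0,\frac{\sigma^2}{|K|}I_p\right).
$$

*Proof.* By Kuperberg (2005, Theorem 1), there are $c_1,\dots,c_s>0$ with sum less than one such that $\mu_c$ and the uniform law have the same first $2s$ moments. Their odd moments vanish. Lemma 3 now gives $\Phi^\top\Phi=|K|I_p$ and (2). Consequently $\hat\theta-\theta(f)=|K|^{-1}\sum_{k\in K}\phi^\top(x_k)e_k$. ∎

**Remark 5.** The design is stable under departures from the polynomial class. For bounded measurable $f$ and any $g\in\mathcal P_d$, apply Bessel's inequality to $f-g$ in both the empirical and the reference inner product. This shows that the bias has Euclidean norm at most $2\sup_{[-1,1]^n}|f-g|$.

### 3.3 Using every sample of a period

Call an input **perfect of degree $t$** if it is periodic and its regressors over one period reproduce all moments of $\mu^{\otimes n}$ up to degree $t$. For $t=2s+1$, one steady-state period is orthogonalizing.

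**Theorem 6.** Let $\mu$ be uniform.

(a) There is a perfect input of degree $2s+1$, with values in $[-1,1]$ and period at most $4(3sn)^{s+1}$.

(b) Choose primes $4n<P_1<8n$ and $2n<P_2<4n$, and set

$$
\vartheta_k=\frac k6+\frac{k^2}{P_1}+\frac{k^3}{P_2},\qquad c_\pm=\Big(\frac13\pm\frac1{\sqrt{15}}\Big)^{1/2}.
$$

Then $u_k=c_+\cos2\pi\vartheta_k+c_-\cos2\pi\vartheta_{k-n}$ is perfect of degree $5$. It has period $6P_1P_2<192n^2$ and amplitude less than $1.05$.

*Proof.* (a) The words $b^v$ form a binary cyclic code $\mathcal C$, written multiplicatively. Like every cyclic code, it is generated by the shifts of one word $b^\circ$.

Draw two edges from each $b\in\mathcal C$: one to its shift $(b_{j+1})_j$, and one to $(b_jb^\circ_j)_j$. Both maps are permutations. They generate a transitive group, since conjugation gives multiplication by every shift of $b^\circ$. The directed graph therefore has an Euler circuit.

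For each successive edge of the circuit, write down the block $b_0,\dots,b_{L-1}$ of its starting vertex. This gives a sign sequence of period $2|\mathcal C|L\le4q^{s+1}$.

Group the windows of $sn$ signs by their starting position within a block and by the type of that block's edge. Within each group, $b$ runs once through $\mathcal C$. An entry at position $j<L$ is $b_j$. An entry at position $j\ge L$ is $b_{j+1}$ or $b_jb_j^\circ$, according to the edge type.

Since $sn+1\le L$, the window consists of distinct coordinates of $b$, multiplied by fixed signs. Lemma 2 thus applies in each group. Filtering by (5), with the coefficients used in Theorem 4, proves (a).

(b) For independent uniform phases, the sum of the two cosines is symmetric. Its second and fourth moments are

$$
\tfrac12(c_+^2+c_-^2)=\tfrac13,\qquad \tfrac38(c_+^2+c_-^2)^2+\tfrac34c_+^2c_-^2=\tfrac15,
$$

as for the uniform law. After expanding the cosines, it suffices to show that

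$$
\exp\Big(2\pi\mathrm i\sum_j\epsilon_j\vartheta_{k+j}\Big)
$$

has mean zero whenever $\epsilon$ is an integer vector on $2n$ consecutive indices with $0<\|\epsilon\|_1\le5$.

By the Chinese remainder theorem, the mean factors into means modulo $6$, $P_1$ and $P_2$. Put $M_l=\sum_j\epsilon_jj^l$. If $M_0\ne0$, the first factor vanishes.

Otherwise $\epsilon=\mathbf e_{j_1}+\mathbf e_{j_2}-\mathbf e_{j_3}-\mathbf e_{j_4}$ for some indices, and $|M_1|<P_1$. The second phase is $(2M_1k+M_2)/P_1$, so its factor vanishes unless $M_1=0$.

In the remaining case, $M_2=2(j_1-j_3)(j_1-j_4)$. Both differences are nonzero because $\epsilon\ne0$, and both are smaller than $P_2$ in absolute value. The third phase is $(3M_2k+M_3)/P_2$, so its factor vanishes. ∎

Cubic phases were used for low-correlation sequences by Alltop (1980). In (b), the coprime moduli allow one period to do all the averaging.

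## 4. Theoretical analysis

### 4.1 The all-or-nothing law

One might expect a shorter design to cancel most of the distortion. The main result shows that it cannot.

**Theorem 7.** Under Assumption 1, there are $C_0,C_1>0$, depending only on $d,r,\mu$, such that for all $\rho>0$ and $\sigma\ge0$,

$$
R_N\asymp
\begin{cases}
\min\left\{\rho^2,\ \dfrac{p(\sigma^2+\rho^2)}N\right\},&1\le N\le C_0n^s,\\[3mm]
\min\left\{\rho^2,\ \dfrac{p\sigma^2}N\right\},&N\ge C_1n^s.
\end{cases}
$$

The first rate is attained with white-noise input, and the second with a deterministic open-loop input.

The theorem follows from Propositions 9–12 below, together with the bound $R_N\le\rho^2$ obtained by returning the nominal parameter.

### 4.2 Lower bounds

We first remove adaptivity by the standard Gaussian average-case argument; compare Heinrich (1992).

**Lemma 8.** Let $F$ be a centered Gaussian element of $\mathcal P_d$ with $\mathbb E\|F\|^2\le\rho^2/24$. Suppose that, for all fixed $x_k\in[-1,1]^n$ and $w_k\in\mathbb R^p$,

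$$
\mathbb E\Big\|\sum_{k=0}^{N-1}w_kF(x_k)-\theta(F)\Big\|_2^2+\sigma^2\sum_{k=0}^{N-1}\|w_k\|_2^2\ge B>0. \tag{6}
$$

Then $R_N\ge B/48$.

*Proof.* Run any procedure on $F$. Given the seed and the past, the next regressor is fixed and the next output is a linear Gaussian observation. By induction, the final conditional law of $F$ is Gaussian, with the covariance it would have if the realized regressors had been fixed in advance.

The trace of the conditional covariance of $\theta(F)$ is the minimum over $(w_k)$ of the left side of (6). Thus, given the seed and data, $Z=\hat\theta-\theta(F)$ is Gaussian with second moment at least $B$.

Every Gaussian vector, centered or not, satisfies $\mathbb E\|Z\|_2^4\le3(\mathbb E\|Z\|_2^2)^2$. The Paley–Zygmund inequality, applied conditionally, gives $\mathbb P(\|Z\|_2^2\ge B/2)\ge1/12$. Markov's inequality gives $\mathbb P(\|F\|>\rho)\le1/24$. Therefore

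$$
\mathbb E\big[\|Z\|_2^2\,\mathbf 1_{\{\|F\|\le\rho\}}\big]\ge B/48,
$$

and the worst-case risk is at least this large. ∎

Put $m=\lfloor n/s\rfloor$, $h=s-r$ and $D=m^s$. Then $m^r\asymp p$, $D\asymp n^s$ and $h+s\le d$. Let $\eta^2$ be the variance of $\mu$, and let $\kappa=\eta^{-4}\int t^4d\mu(t)\ge1$.

Divide each coordinate by $\eta$, and select $s$ disjoint groups of $m$ coordinates. Define three sets of monomials:

- $\mathcal G$ consists of the $m^r$ products of one coordinate from each of the first $r$ groups.
- $\mathcal A$ consists of the $m^h$ such products from the remaining groups, with $\mathcal A=\{1\}$ if $h=0$.
- $\mathcal H=\{ga:g\in\mathcal G,\ a\in\mathcal A\}$ has $D$ elements.

Each set is orthonormal, and $\mathcal G\subset\mathcal B$.

The next proof makes Stroud's rank argument quantitative through the trace–rank inequality behind the bound of Welch (1974). Arbitrary weights can make the relevant trace small, so the prior has a second component that detects exactly this.

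**Proposition 9.** If $N\le D/16$, then $R_N\gtrsim\rho^2\min\{1,p/N\}$.

*Proof.* Set $Q=m^{-h}\sum_{a\in\mathcal A}a^2$. With independent standard Gaussian coefficients $\xi_{ab}$ and $\zeta_g$, take

$$
F=\tau\Big(\frac1{\sqrt{m^hD}}\sum_{a\in\mathcal A,\,b\in\mathcal H}\xi_{ab}\,ab+\frac1{\sqrt{m^r}}\sum_{g\in\mathcal G}\zeta_g\,gQ\Big),\qquad \tau^2=\frac{\rho^2}{48\kappa^h}.
$$

All terms have degree $h+s\le d$. Independence of the coordinates gives $\|ab\|^2\le\kappa^h$. Convexity then gives $\|gQ\|^2\le\kappa^h$. Hence $\mathbb E\|F\|^2\le\rho^2/24$.

Fix points and weights, and write

$$
\Lambda f=\sum_kw_kf(x_k)-\theta(f),\qquad \Lambda_gf=\theta(g)^\top\Lambda f .
$$

The vectors $\theta(g)$, $g\in\mathcal G$, are orthonormal, and $\theta(g)^\top\theta(f)=\langle g,f\rangle$. In particular, $\|\Lambda f\|_2^2\ge\sum_g(\Lambda_gf)^2$.

Define a $D\times D$ matrix, indexed by $\mathcal H$, by

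$$
M_{ga,b}=\Lambda_g(ab)=\sum_k\big(\theta(g)^\top w_k\,a(x_k)\big)\,b(x_k)-\langle ga,b\rangle .
$$

Then $I+M$ is a sum of $N$ matrices of rank at most one. Also, $\operatorname{tr}M=m^h\sum_g\Lambda_g(gQ)$. Independence of the coefficients and the Cauchy–Schwarz inequality yield

$$
\frac{\mathbb E\|\Lambda F\|_2^2}{\tau^2}
\ge\frac{\|M\|_{\rm F}^2}{m^hD}+\frac1{m^r}\sum_g\big(\Lambda_g(gQ)\big)^2
\ge\frac{m^r\|M\|_{\rm F}^2+(\operatorname{tr}M)^2}{D^2}. \tag{7}
$$

If $|\operatorname{tr}M|\ge D/2$, the right side is at least $1/4$.

Otherwise $\operatorname{tr}(I+M)\ge D/2$. Every square matrix $A$ satisfies $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|_{\rm F}$. Since $N\le D/16$, it follows that

$$
\|M\|_{\rm F}\ge\frac D{2\sqrt N}-\sqrt D\ge\frac D{4\sqrt N}.
$$

The right side of (7) is then at least $m^r/(16N)$. Apply Lemma 8 with $B=\tau^2\min\{1/4,\ m^r/(16N)\}$. ∎

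This argument uses neither the amplitude constraint nor the overlap of the regressors. An orthogonalizing experiment has zero risk when $\sigma=0$, so its length must exceed $D/16$. The orders in Theorems 4 and 6(b) are therefore optimal.

**Proposition 10.** For every $N$, $R_N\gtrsim\min\{\rho^2,p\sigma^2/N\}$.

*Proof.* Assume $\sigma>0$, and take $F=\tau\sum_{g\in\mathcal G}\zeta_gg$ with $\tau^2=\rho^2/(24m^r)$. On the cube, $g^2\le\eta^{-2r}$. For fixed points, every diagonal entry of the posterior precision matrix $J$ of $(\tau\zeta_g)_g$ is therefore at most $\tau^{-2}+N\eta^{-2r}\sigma^{-2}$. Thus

$$
\operatorname{tr}J^{-1}\ge\frac{m^{2r}}{\operatorname{tr}J}\ge\frac12\min\Big\{\frac{\rho^2}{24},\frac{\eta^{2r}m^r\sigma^2}N\Big\}.
$$

Since $\operatorname{tr}J^{-1}$ is the minimum of the left side of (6), Lemma 8 applies. ∎

### 4.3 Upper bounds

Let $\psi_\alpha$, $|\alpha|\le2d$, be the products of the orthonormal polynomials of $\mu$. Put $f_\alpha=\langle f,\psi_\alpha\rangle$. It suffices to estimate the $O(p)$ coefficients $f_\beta$ with $|\beta|\le r$, because projecting onto $\mathcal B$ cannot increase the error. These $\psi_\beta$ are bounded on the cube uniformly in $n$.

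Overlapping windows can increase the variance of a single sample average by a factor of order $n$. The next proof shows that this factor disappears from the total error.

**Proposition 11.** For every $N$, $R_N\lesssim p(\sigma^2+\rho^2)/N$.

*Proof.* Draw the inputs independently from $\mu$, and use the unbiased estimates

$$
\hat f_\beta=\frac1N\sum_k\psi_\beta(x_k)y_k .
$$

Noise contributes $\sigma^2/N$ to each variance.

Expand $\psi_\beta f-f_\beta=G_\beta+H_\beta$ in the basis $(\psi_\alpha)$, where $G_\beta$ collects the terms whose support meets $\operatorname{supp}\beta$. Then $\|G_\beta\|\le\|\psi_\beta f\|\lesssim\rho$, and

$$
H_\beta=\sum_{\alpha\ne0,\ \operatorname{supp}\alpha\cap\operatorname{supp}\beta=\emptyset}f_{\alpha+\beta}\,\psi_\alpha .
$$

A multi-index of degree at most $d$ has at most $2^d$ splittings into two parts with disjoint supports. Hence $\sum_\beta\|H_\beta\|^2\le2^d\rho^2$.

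The random variables $\psi_\alpha(x_k)$ are products of orthonormal polynomials in independent inputs. Any two are identical or orthogonal, and each involves at most $2d$ input times. A given nonconstant product occurs for at most $n$ pairs $(\alpha,k)$.

If $\operatorname{supp}\alpha$ must meet $\operatorname{supp}\beta$, the product occurs for at most $2dr$ pairs. Indeed, $k$ is then one of its input times plus a lag in $\operatorname{supp}\beta$, and $k$ determines $\alpha$. By Cauchy–Schwarz,

$$
\mathbb E\Big(\sum_kG_\beta(x_k)\Big)^2\le2drN\|G_\beta\|^2,\qquad
\mathbb E\Big(\sum_kH_\beta(x_k)\Big)^2\le nN\|H_\beta\|^2 .
$$

Summing over $\beta$ bounds the risk by a constant times $(p\sigma^2+p\rho^2+n\rho^2)/N$. Finally, $n\lesssim p$. ∎

For general $\mu$, no single $\mu_c$ need have the correct moments. We use a signed combination whose weights do not grow with $n$, so that the noise is amplified only by a constant.

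**Proposition 12.** There is $C_1$ such that $R_N\lesssim p\sigma^2/N$ whenever $N\ge C_1n^s$.

*Proof.* The cumulant of order $2l$ of $\mu_c$ is $\chi_l\sum_jc_j^{2l}$, where $\chi_l$ is the corresponding cumulant of a sign. Each $\chi_l$ is nonzero, because $(\log\cosh t)'=\tanh t$ has nonzero Taylor coefficients in all odd degrees.

The map from $c$ to the first $s$ even cumulants thus has a nonzero Jacobian, of Vandermonde type, when the $c_j$ are positive and distinct. Its image on $\|c\|_1<1$ contains an open subset of $\mathbb R^s$.

Evaluations on an open set span the dual of the space of polynomials of degree at most $s$. Evaluation at the cumulant vector of $\mu$ is therefore a linear combination of evaluations at the cumulant vectors of $S\le\binom{2s}s$ laws $\mu_{c^{(j)}}$. The vectors $c^{(j)}$ and the coefficients $\lambda_j$ do not depend on $n$.

Under a symmetric i.i.d. law, the mean of a monomial of degree at most $2s+1$ is a polynomial of degree at most $s$ in these cumulants. Consequently

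$$
\int g\,d\mu^{\otimes n}=\sum_{j=1}^S\lambda_j\int g\,d\mu_{c^{(j)}}^{\otimes n}\qquad(g\in\mathcal P_{2s+1}). \tag{8}
$$

Take $C_1=6S(3s)^s$. For each $j$, repeat the experiment of Lemma 3 with $c=c^{(j)}$ exactly $\lfloor N/(6Sq^s)\rfloor$ times. The retained sets $K_j$ are disjoint, and $|K_j|\ge N/(6S)$. Set

$$
\hat f_\beta=\sum_{j=1}^S\frac{\lambda_j}{|K_j|}\sum_{k\in K_j}\psi_\beta(x_k)y_k .
$$

By (4) and (8), applied to $\psi_\beta f$, the noise-free part is exactly $f_\beta$. The noise has variance $O(\sigma^2/N)$. Summing over $\beta$ completes the proof, and with it that of Theorem 7. ∎

### 4.4 Output feedback

With output lags, the unknown system determines part of each regressor. We consider one uninterrupted run from known initial outputs. Below, "almost every" refers to Lebesgue measure.

**Theorem 13.** Let $\sigma=0$ and $n_{\rm a}\ge r$. For almost every initial vector $(y_{-1},\dots,y_{-n_{\rm a}})$, the following hold.

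(a) If $N<\binom{n_{\rm a}+d}d$, then every procedure returns $\hat\theta\ne\theta(f)$ with probability one, for almost every $f\in\mathcal P_d$.

(b) If $N\ge\binom{n+d}d$, then independent uniform inputs give data that determine $f$ with probability one, for almost every $f\in\mathcal P_d$.

*Proof.* (a) Let $\mathcal Y\subset\mathcal P_d$ consist of the polynomials in the output coordinates alone, and put $D_{\rm a}=\dim\mathcal Y=\binom{n_{\rm a}+d}d$. Choose a product $g\in\mathcal B$ of $r$ distinct output coordinates. The functional $\ell(f)=\langle g,f\rangle$ is a linear function of $\theta(f)$ and is nonzero on $\mathcal Y$.

In the monomial basis, the restriction of $\ell$ to $\mathcal Y$ is a vector over the countable field $\mathbb K$ generated by the moments of $\mu$. Let $Y_j$, $j\in\mathbb Z$, be indeterminates. Let $v_k$ represent evaluation on $\mathcal Y$ at $(Y_{k-1},\dots,Y_{k-n_{\rm a}})$.

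We claim that $\ell,v_0,\dots,v_{N-1}$ are linearly independent over $\mathbb K(Y_j:j\in\mathbb Z)$. Otherwise, for some $j<N$,

$$
v_j\in W:=\operatorname{span}(\ell,v_0,\dots,v_{j-1}).
$$

The field automorphism $Y_i\mapsto Y_{i+1}$ fixes $\ell$ and sends $v_k$ to $v_{k+1}$. It therefore maps $W$ into itself, so $W$ contains every $v_k$ with $k\ge0$.

The vectors $v_0,v_{n_{\rm a}},\dots,v_{(D_{\rm a}-1)n_{\rm a}}$ involve disjoint sets of indeterminates. They are independent, as one sees by specializing to points that determine a polynomial in $\mathcal Y$. Hence $D_{\rm a}\le\dim W\le N$, a contradiction. This proves the claim.

Almost every initial vector is algebraically independent over $\mathbb K$. Fix one, and draw $f$ from a nondegenerate Gaussian law on $\mathcal P_d$. Suppose that the outputs before time $k<N$ are algebraically independent over $\mathbb K$. A nonzero minor from the claim stays nonzero at these values. Thus evaluation at $x_k$ is not a linear combination of the earlier evaluations, whatever inputs were chosen.

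Given the seed and the past, $y_k$ therefore has a nondegenerate Gaussian law. It is almost surely transcendental over the countable field generated by $\mathbb K$ and the earlier outputs. By induction, all the outputs are almost surely algebraically independent.

The claim now shows that $\ell$ is outside the span of the $N$ evaluations. So $\ell(f)$ has a nondegenerate conditional Gaussian law, and any estimate equals it with probability zero. Fubini's theorem gives (a).

(b) Repeat the argument on all of $\mathcal P_d$, omitting $\ell$ and including indeterminates for the inputs. The shift argument shows that the first $\dim\mathcal P_d$ evaluation vectors are independent.

The random inputs are almost surely algebraically independent over the field of the initial outputs. Conditioning on them, the same induction shows that the realized evaluation matrix is almost surely invertible. ∎

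When $n_{\rm a}$ is proportional to $n$, exact recovery of the physical parameters thus takes order $n^d$ samples, as does recovery of the whole system. Part (a) holds within any open class of systems, however small. Applied to (3), it also shows that for almost every system no subset of a shorter record satisfies (2).

## 5. Examples

**Linear baseline.** For $r=1$ and $d=2$, the threshold has order $n$, in agreement with input mirroring. For $d=3$ or $4$, it has order $n^2$. Without measurement noise, the minimax risk has order $n\rho^2/N$ throughout $n\le N\le C_0n^2$, and it is zero for $N\ge C_1n^2$.

For uniform $\mu$ and $n=511$, Lemma 3 uses $q=1024$ and fewer than $4.2\cdot10^6$ samples. The same input works for every quartic system, although such a system has about $2.9\cdot10^9$ coefficients.

**Legendre filters.** Take $\mathcal B=\mathcal P_d$, so that $s=d$. Theorem 6(a) proves the existence of perfect periodic sequences, in the sense of Carini et al. (2015), with period $O(n^{d+1})$. The number of moment equations that are distinct under shifts has order $n^{2d-1}$, so for $d\ge3$ the period is of smaller order. For $d=2$, Theorem 6(b) gives period $O(n^2)$, proportional to the number of filter coefficients, with an amplitude excess below five percent.

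## 6. Conclusion

For polynomial systems in the input lags, the data condition behind orthogonal augmentation can be enforced with order $n^{\lfloor(d+r)/2\rfloor}$ samples, and this order is necessary. When $d+r$ is even, it is the geometric mean of the number of physical parameters and the number of system coefficients. Below the threshold, unmodeled terms cost as much as noise of the same power, whatever the experiment and estimator. With a proportional number of output lags, exact recovery on one generic trajectory is as costly in order as full identification.

The threshold constants have not been optimized, and the feedback result concerns noise-free recovery only. For $s\ge3$, the shortest perfect period remains undetermined between orders $n^s$ and $n^{s+1}$.
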